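# An Accelerated Method for Approximate KKT Points of Nonconvex Minimax Problems with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize the maximum of $m$ nonconvex functions over a closed convex set. The maximum is assumed bounded below, and the Hessians bounded and Lipschitz continuous with known constants. We give a deterministic method, based on exact solutions of strongly convex subproblems, that reduces both the stationarity residual and the complementarity gap to $\varepsilon$. It needs $O(\varepsilon^{-11/6})$ evaluations of functions and gradients, or $O(\varepsilon^{-5/3})$ evaluations if each includes one Hessian of the Lagrangian. The best corresponding bounds known to us are $O(\varepsilon^{-2})$ and $O(\varepsilon^{-7/4})$. Our bounds need no nondegeneracy, do not depend on the dimension, and depend on $m$ through a factor of at most $(\ln m)^{1/3}$. If the functions have a common Hessian, the gradient bound becomes $O(\varepsilon^{-7/4})$, the optimal dimension-free order for deterministic methods. We also prove that if the gap must be $O(\varepsilon^2)$, every deterministic gradient method needs $\Omega(\varepsilon^{-2})$ evaluations, even for a maximum of polynomially many quadratics.

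**Keywords:** Minimax Problem, Lagrangian, Acceleration, Evaluation Complexity, Lower Bound

## 1. Introduction

This paper concerns the minimax problem
$$\min_{x\in X}F(x),\qquad F(x)=\max_{1\le i\le m}f_i(x),\tag{1}$$
where $X\subseteq R^n$ is nonempty, closed and convex, and the $f_i$ are smooth but need not be convex. We take $m\ge2$, since a single function may be listed twice. An equivalent nonlinear program is
$$\min t\quad \text{s.t.}\quad f_i(x)\le t\ \ (1\le i\le m),\quad x\in X.\tag{2}$$

SQP methods for (2) linearize the $f_i$ and represent all curvature by one matrix, which approximates the Hessian of the Lagrangian. Zhao and Guo [1] combined BFGS matrices with a nonmonotone version of Ulbrich's Lagrangian filter [2], and studied convergence of a subsequence to a KKT point. Such methods collect curvature in order to be faster. We ask whether this curvature can improve the global worst-case rate, without assumptions on the active gradients.

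A standard criticality measure for (1), going back to Yuan [3], is
$$\Psi(x)=F(x)-\min_{\|s\|\le1,\ x+s\in X}\ \max_i\,[f_i(x)+\nabla f_i(x)^Ts].$$
For $X=R^n$, Cartis, Gould and Toint [4] reach $\Psi\le\varepsilon$ in $O(\varepsilon^{-2})$ evaluations of functions and gradients; see also [5]. The barrier method of Hinder and Ye [6] uses Hessians of the Lagrangian and reaches an approximate Fritz John point of an inequality constrained program in $O(\varepsilon^{-7/4})$ iterations. The order $\varepsilon^{-3/2}$ is available when the model contains all $m$ Hessians separately [7].

For one unconstrained function with a Lipschitz Hessian, gradients alone give the order $\varepsilon^{-7/4}$. Carmon, Duchi, Hinder and Sidford [8] proved this up to a logarithm, which Li and Lin [9] removed. Zhou [10] proved the matching deterministic lower bound. Barrier Newton-CG methods obtain similar rates, in scaled measures, for bound and linear conic constraints [11,12]. On the other hand, the recent preprint [13] establishes an $\Omega(\varepsilon^{-2})$ barrier for constrained problems in spite of higher-order smoothness.

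We show that, for (1), the possibility of acceleration is decided by the tolerance $\delta$ allowed in complementarity. Suppose that $F$ is bounded below and the Hessians are bounded and Lipschitz. For stationarity tolerance $\varepsilon$ we obtain the following evaluation counts, omitting powers of $\ln m$.

| Gap tolerance | Gradients only | With one Lagrangian Hessian per evaluation |
|---|---|---|
| $\delta=\varepsilon^{1/2}$ | $\varepsilon^{-7/4}$ (optimal) | $\varepsilon^{-3/2}$ |
| $\delta=\varepsilon$, which gives $\Psi\le2\varepsilon$ | $\varepsilon^{-11/6}$ | $\varepsilon^{-5/3}$ |
| $\delta=\varepsilon$, common Hessian | $\varepsilon^{-7/4}$ (optimal) | $\varepsilon^{-3/2}$ |
| $\delta$ of order $\varepsilon^2$ | $\varepsilon^{-2}$ (optimal) | $\varepsilon^{-2}$ |

Optimality refers to deterministic methods in unrestricted dimension. It follows from [10] in the first and third rows. In the last row it follows from our Theorem 2, which uses polynomially many functions. We do not know whether $11/6$ and $5/3$ are optimal. We count evaluations, and assume that the convex subproblems are solved exactly.

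The method has two ingredients. The first is an undamped momentum iteration which either lowers a model or has a nearly stationary average. This idea comes from the smooth unconstrained methods of Li and Lin [9] and Marumo and Takeda [14]. It is not enough for (1), because the multipliers may move rapidly and the Hessian of the Lagrangian moves with them.

The second ingredient controls this movement. Our merit function is the classical exponential smoothing of $F$ (see [15]), but our model is deliberately four times as stiff. The resulting surplus adds the squared change of the multipliers to the predicted reduction. Thus either the multipliers stay close enough for averaging to work, or their movement itself certifies a successful step.

Section 2 states the algorithm and Section 3 gives the assumptions and basic estimates. Section 4 analyzes the inner iteration. Section 5 proves the upper and lower complexity bounds.

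## 2. Algorithm

We write $f=(f_1,\dots,f_m)^T$ and $\Lambda=\{\lambda\in R^m:\lambda\ge0,\ \sum_i\lambda_i=1\}$. Unmarked norms are Euclidean or spectral.

**Definition 1:** For $x\in X$, $\lambda\in\Lambda$ and $\nu\in R^n$, the Lagrangian and the complementarity gap are
$$l(x,\lambda)=\lambda^Tf(x),\qquad \theta(x,\lambda,\nu)=F(x)-l(x,\lambda)+\sup_{u\in X}\nu^T(u-x).$$
We call $x$ an *$(\varepsilon,\delta)$-KKT point* if, for some such $\lambda$ and $\nu$,
$$\|\nabla_xl(x,\lambda)+\nu\|\le\varepsilon,\qquad\theta(x,\lambda,\nu)\le\delta.$$

If $X=R^n$, then necessarily $\nu=0$, and $\theta=\sum_i\lambda_i(F(x)-f_i(x))$ is the total complementarity residual of (2) at $t=F(x)$.

At an $(\varepsilon,\delta)$-KKT point, every $s$ with $x+s\in X$ satisfies
$$\max_i[f_i(x)+\nabla f_i(x)^Ts]\ \ge\ l(x,\lambda)+\nabla_xl(x,\lambda)^Ts\ \ge\ F(x)-\delta-\varepsilon\|s\|.\tag{3}$$
In particular, $\Psi(x)\le\varepsilon+\delta$.

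**Definition 2:** Put $\mu=\delta/(2\ln m)$ and
$$S(z)=\mu\ln\sum_{i=1}^me^{z_i/\mu},\qquad\pi(z)=\nabla S(z)\in\Lambda.$$
The merit function is $P(x)=S(f(x))$.

**Definition 3:** At the current point $x$, let $f=f(x)$, let $J$ be the Jacobian, and put
$$p=\pi(f),\qquad H=\nabla^2_{xx}l(x,p).$$
Curvature enters through one of two maps:

- gradient version: $G(s)=\nabla_xl(x+s,p)-\nabla_xl(x,p)$;
- Hessian version: $G(s)=Hs$.

Define
$$\psi(s)=\tfrac14[S(f+4Js)-S(f)],\qquad\lambda(s)=\pi(f+4Js).$$
Then $\psi$ is convex, $\psi(0)=0$ and $\nabla\psi(s)=J^T\lambda(s)$. The predicted and actual reductions are
$$pred(s)=-\psi(s)-\tfrac12s^TG(s)+\tfrac\mu{16}\|\lambda(s)-p\|_1^2,\qquad ared(s)=P(x)-P(x+s).$$

The algorithm uses a bound $L$ on the Hessians, their Lipschitz constant $\rho$, and a bound $D$ on their mutual differences (see Section 3). Set
$$r=\min\left\{\frac1{16}\sqrt{\frac\varepsilon\rho},\ \ \Big(\frac{\varepsilon\delta}{72D^2\ln m}\Big)^{1/3},\ \ \frac18\sqrt{\frac\delta L}\right\},\tag{4}$$
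where a term with zero denominator is omitted, and
$$K=\Big\lceil\sqrt{2Lr/\varepsilon}\Big\rceil,\qquad M=\frac{K^2\varepsilon}{2r},\qquad\eta=\frac{\varepsilon r}{144}.$$

**Step 0** (Initialization). Choose $x_0\in X$ and set $x:=x_0$.

**Step 1:** Evaluate $f$ and $J$ at $x$, and also $H$ in the Hessian version. Set $s_{-1}=s_0=0$ and $k:=0$.

**Step 2:** With $d_k=s_k-s_{k-1}$ and $g_k=\frac32G(s_k)-\frac12G(s_{k-1})$, compute
$$s_{k+1}=\arg\min_{x+s\in X}\Big\{\psi(s)+g_k^Ts+\frac M2\|s-s_k-d_k\|^2\Big\}.\tag{5}$$
Set $k:=k+1$ and compute $G(s_k)$.

**Step 3:** If $pred(s_k)\ge\eta$, accept the step: set $x:=x+s_k$ and go to Step 1.

**Step 4:** Otherwise $s_k$ is rejected. If $k<K$, go to Step 2.

**Step 5:** Stop and return $\bar x=x+\bar s$, where
$$\bar s=\frac1K\sum_{k=0}^{K-1}\frac{s_k+s_{k+1}}2.$$

**Remark.** Each visit to Step 1 begins an outer iteration, and Steps 2 to 4 form the inner iteration. A rejected step is kept as the starting point of the next trial. Subproblem (5) is strongly convex and involves the $f_i$ only through their linearizations and the vector $g_k$.

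## 3. Basic Assumptions and Lemmas

The following assumptions are in force until Theorem 2.

**A1:** $F(x_0)-\inf_XF\le\Delta<\infty$.

**A2:** The $f_i$ are twice continuously differentiable on $R^n$. There are $L>0$ and $\rho,D\ge0$ such that, for all $x,y,i,j$,
$$\|\nabla^2f_i(x)\|\le L,\qquad\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le\rho\|x-y\|,\qquad\|\nabla^2f_i(x)-\nabla^2f_j(x)\|\le D.$$

**A3:** The tolerances satisfy $\varepsilon>0$ and $\varepsilon^2/L\le\delta\le\Delta$.

The last condition in A2 always holds with $D=2L$. In both versions of the algorithm,
$$G(0)=0,\qquad\|G(s)-G(s')\|\le L\|s-s'\|,\qquad\|G(s)-Hs\|\le\tfrac\rho2\|s\|^2.\tag{6}$$

Put $R=r/3$ and $v=R/K$. The definitions of the parameters give
$$M\ge L,\qquad Mv=\frac{K\varepsilon}6,\qquad\eta=\frac{Mv^2}8,\qquad\rho r^3\le\frac9{16}\eta,\qquad D^2r^4\le4\mu\eta.\tag{7}$$
Also $K^2\le2+4Lr/\varepsilon$, and A3 gives $\varepsilon r\le\delta/8$. Hence
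$$Mr^2\le\varepsilon r+2Lr^2\le\tfrac5{32}\delta.\tag{8}$$

**Lemma 1:** For $z,z',w\in R^m$:

(a) $\max_iz_i\le S(z)\le\pi(z)^Tz+\delta/2$. In particular, $F\le P\le F+\delta/2$.

(b) $S(z+w)-S(z)$ is at most $\max_iw_i$, and also at most
$$\pi(z)^Tw+\frac{(\max_iw_i-\min_iw_i)^2}{8\mu}.$$

(c) $S\big(\tfrac{z+z'}2\big)\le\tfrac12S(z)+\tfrac12S(z')-\tfrac\mu8\|\pi(z)-\pi(z')\|_1^2$.

**Proof.** These facts are standard. Write $\pi=\pi(z)$ and $\pi'=\pi(z')$.

The first inequality in (a) is immediate. The second follows from $S(z)=\pi^Tz-\mu\sum_i\pi_i\ln\pi_i$, because the entropy is at most $\ln m$.

For (b), we have $S(z+w)-S(z)=\mu\ln\sum_i\pi_ie^{w_i/\mu}$, which gives the first bound. The second is Hoeffding's lemma [16]: a random variable $Y$ with values in an interval of length $b$ satisfies $\ln\mathbb Ee^Y\le\mathbb EY+b^2/8$.

For (c), let $B=\sum_i\sqrt{\pi_i\pi_i'}$. Then
$$S\big(\tfrac{z+z'}2\big)=\tfrac12S(z)+\tfrac12S(z')+\mu\ln B.$$
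Factoring each $\pi_i-\pi_i'$ as a difference of squares and using the Cauchy–Schwarz inequality, we get
$$\|\pi-\pi'\|_1^2\le(2-2B)(2+2B)\le-8\ln B.\qquad\square$$

**Lemma 2:** For every $s$,
$$ared(s)\ge-\psi(s)-\tfrac L2\|s\|^2.\tag{9}$$
If $\|s\|\le r$, then also
$$ared(s)\ge pred(s)-\eta/2.\tag{10}$$

**Proof.** Write $f(x+s)=f+Js+q$. By convexity of $S$,
$$P(x+s)\le\tfrac12S(f+2Js)+\tfrac12S(f+2q).$$
Apply Lemma 1(c) to $z=f$ and $z'=f+4Js$. This gives
$$-ared(s)\le\psi(s)-\tfrac\mu{16}\|\lambda(s)-p\|_1^2+\tfrac12[S(f+2q)-S(f)].\tag{11}$$
Taylor's formula and A2 yield
$$q_i\le\tfrac L2\|s\|^2,\qquad|q_i-q_j|\le\tfrac D2\|s\|^2,\qquad p^Tq\le\tfrac12s^THs+\tfrac\rho6\|s\|^3.$$
The first bound in Lemma 1(b) now gives (9).

For $\|s\|\le r$, the second bound in Lemma 1(b), together with (6) and (7), shows that the last term of (11) is at most
$$p^Tq+\frac{D^2r^4}{16\mu}\ \le\ \tfrac12s^TG(s)+\Big(\frac14+\frac16\Big)\rho r^3+\frac\eta4\ \le\ \tfrac12s^TG(s)+\frac\eta2.$$
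This proves (10). $\square$

## 4. The Well Definedness of the Algorithm

Subproblem (5) has a unique solution, and every inner iteration ends after at most $K$ trials. We show that both of its exits are justified.

Fix an outer iteration. For $k\ge1$ put
$$\lambda_k=\lambda(s_k),\qquad\xi_k=-g_{k-1}-M(d_k-d_{k-1}),\qquad\nu_k=\xi_k-J^T\lambda_k.$$
The optimality condition of (5) says that $\nu_k$ is normal to $X$ at $x+s_k$. Since $x\in X$ and $\psi$ is convex, it follows that
$$\sup_{u\in X}\nu_k^T(u-x)=\nu_k^Ts_k\ge0,\tag{12}$$
$$\psi(s)\ge\psi(s_k)+\xi_k^T(s-s_k)\quad\text{whenever }x+s\in X.\tag{13}$$
In particular, $\xi_1=-Ms_1$, and (13) with $s=0$ gives
$$\psi(s_1)\le-M\|s_1\|^2.\tag{14}$$

**Lemma 3:** Let $W=MI-\frac12H$ and $w_k=g_k-H(s_k+\frac12d_k)$. The computed steps satisfy
$$W(d_{k+1}-d_k)+H\frac{s_k+s_{k+1}}2+\xi_{k+1}=-w_k,\tag{15}$$
$$\frac M4\|d_k\|^2+\frac12s_k^THs_k+\psi(s_k)\le\sum_{j=0}^{k-1}\|w_j\|\,\|d_{j+1}\|.\tag{16}$$

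**Proof.** Equation (15) is a rearrangement of the definition of $\xi_{k+1}$. The eigenvalues of $W$ lie in $[M/2,3M/2]$. Take the inner product of (15) with $d_{k+1}$ and use
$$d_{k+1}^TW(d_{k+1}-d_k)\ge\tfrac12d_{k+1}^TWd_{k+1}-\tfrac12d_k^TWd_k,$$
$$d_{k+1}^TH\frac{s_k+s_{k+1}}2=\tfrac12s_{k+1}^THs_{k+1}-\tfrac12s_k^THs_k,$$
$$\xi_{k+1}^Td_{k+1}\ge\psi(s_{k+1})-\psi(s_k).$$
The last inequality is (13). Summing from $s_0=d_0=0$ gives (16). $\square$

**Lemma 4:** Every computed step $s_k$ with $k\ge2$ satisfies $\|s_k\|\le r$. Every rejected step $s_k$ satisfies
$$\|d_k\|\le v,\qquad\|\lambda_k-p\|_1^2\le32\eta/\mu.\tag{17}$$

**Proof.** We use induction on $k$. If $s_k$ is computed, all earlier trials were rejected, so we may assume $\|d_j\|\le v$ for $j<k$. Then $\|s_j\|\le R$ for $j<k$, and (6) gives
$$\|w_j\|\le\Big(\frac32+\frac12\Big)\frac\rho2R^2=\frac{\rho r^2}9\qquad(j<k).\tag{18}$$

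Let $k\ge2$. By (5), $s_{j+1}$ is the image of $s_j+d_j-g_j/M$ under a proximal map that does not depend on $j$. This map is nonexpansive, and (6) gives $\|g_{k-1}-g_{k-2}\|\le2Lv$. Therefore
$$\|d_k\|\le\|2d_{k-1}-d_{k-2}\|+2v\le5v.$$
Since $k+4\le3k\le3K$, we obtain
$$\|s_k\|\le\sum_{j=1}^k\|d_j\|\le3Kv=r.\tag{19}$$

If $k=1$ and $s_1$ is rejected, then (6) and (14) give $\frac M2\|s_1\|^2\le pred(s_1)<Mv^2/8$. So (19) holds in this case too.

Now let $s_k$ be rejected. By (6), (16), (18) and (19),
$$\frac M4\|d_k\|^2+\frac\mu{16}\|\lambda_k-p\|_1^2\le pred(s_k)+\Big(\frac14+\frac19\Big)\rho r^3\le2\eta=\frac M4v^2.$$
This proves (17). $\square$

**Lemma 5:** Every accepted step satisfies $ared(s_k)\ge\eta/2$.

**Proof.** If $\|s_k\|\le r$, this follows from (10). Otherwise $k=1$ by Lemma 4. Then (9) and (14) give $ared(s_1)\ge Mr^2/2\ge\eta$. $\square$

**Lemma 6:** The point returned in Step 5 is an $(\varepsilon,\delta)$-KKT point.

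**Proof.** All of $s_1,\dots,s_K$ were rejected, so they satisfy (17) and have norm at most $R$. Since $\bar s$ is a convex combination of $s_0,\dots,s_K$, we have $\bar x\in X$ and $\|\bar s\|\le R$.

Let $\bar\lambda$, $\bar\nu$ and $\bar\xi$ be the averages of $\lambda_k$, $\nu_k$ and $\xi_k$ over $1\le k\le K$. Then $\bar\lambda\in\Lambda$ and $\bar\xi=J^T\bar\lambda+\bar\nu$. We check the two conditions of Definition 1.

*1) Stationarity.* Average (15) over $0\le k<K$. The first term telescopes, so (7), (17) and (18) give
$$\|H\bar s+\bar\xi\|\le\frac{3Mv}{2K}+\frac{\rho r^2}9=\frac\varepsilon4+\frac{\rho r^2}9.$$
The positive and negative parts of $\bar\lambda-p$ both have mass $\frac12\|\bar\lambda-p\|_1$. By A2, (17) and (7),
$$\|(\nabla_{xx}^2l(x,\bar\lambda)-H)\bar s\|\le\frac D2\sqrt{\frac{32\eta}\mu}\cdot\frac r3\le\frac{2\eta}r=\frac\varepsilon{72}.$$
Taylor's formula gives
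$$\|\nabla_xl(\bar x,\bar\lambda)-J^T\bar\lambda-\nabla^2_{xx}l(x,\bar\lambda)\bar s\|\le\frac{\rho r^2}{18}.$$
Adding these three estimates and using $\rho r^2\le\varepsilon/256$, we find
$$\|\nabla_xl(\bar x,\bar\lambda)+\bar\nu\|\le\frac\varepsilon4+\frac\varepsilon{72}+\frac{\rho r^2}6<\varepsilon.$$

*2) Complementarity.* For $1\le k\le K$ we have
$$\|g_{k-1}\|\le L\|s_{k-1}\|+\tfrac L2\|d_{k-1}\|\le LR,$$
and hence $\|\xi_k\|\le LR+2Mv\le3MR$. It follows that
$$-MR^2\le\psi(s_k)\le\xi_k^Ts_k\le3MR^2.\tag{20}$$
The first inequality holds because $pred(s_k)<\eta\le MR^2/8$ and $|s_k^TG(s_k)|\le MR^2$. The second is (13) with $s=0$.

By convexity, $\psi(\bar s)\le3MR^2$. Hence (9) gives
$$F(\bar x)\le P(\bar x)\le P(x)+\tfrac72MR^2.\tag{21}$$

Lemma 1(a) at $z=f+4Js_k$ gives
$$\lambda_k^Tf+4(\xi_k-\nu_k)^Ts_k\ge P(x)+4\psi(s_k)-\delta/2.$$
Using (20) and $\nu_k^Ts_k\ge0$, we deduce
$$\lambda_k^Tf-\nu_k^Ts_k\ge P(x)-16MR^2-\delta/2.\tag{22}$$

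Finally, A2 and (12) imply
$$l(\bar x,\bar\lambda)\ge\bar\lambda^T(f+J\bar s)-\tfrac12MR^2,\qquad\sup_{u\in X}\bar\nu^T(u-\bar x)\le\frac1K\sum_{k=1}^K\nu_k^Ts_k-\bar\nu^T\bar s.$$
Combining these with (21) and (22),
$$\theta(\bar x,\bar\lambda,\bar\nu)\le F(\bar x)-\frac1K\sum_{k=1}^K(\lambda_k^Tf-\nu_k^Ts_k)-\bar\xi^T\bar s+\tfrac12MR^2\le23MR^2+\frac\delta2.$$
By (8), $23MR^2\le3Mr^2<\delta/2$. Thus $\theta\le\delta$. $\square$

## 5. Global Convergence and Complexity

**Theorem 1:** Under A1–A3, the algorithm returns an $(\varepsilon,\delta)$-KKT point after at most $N=433\Delta/(\varepsilon r)$ outer iterations, and
$$N=O\left(\Delta\Big[\frac{\rho^{1/2}}{\varepsilon^{3/2}}+\frac{(D^2\ln m)^{1/3}}{\delta^{1/3}\varepsilon^{4/3}}+\frac{L^{1/2}}{\delta^{1/2}\varepsilon}\Big]\right).\tag{23}$$
Each outer iteration evaluates $f$ and its Jacobian once. The Hessian version evaluates in addition one Hessian of the Lagrangian per outer iteration. The gradient version instead evaluates, in total, at most
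$$NK=O\left(N+\Delta L^{1/2}\Big[\frac{\rho^{1/4}}{\varepsilon^{7/4}}+\frac{(D^2\ln m)^{1/6}}{\delta^{1/6}\varepsilon^{5/3}}+\frac{L^{1/4}}{\delta^{1/4}\varepsilon^{3/2}}\Big]\right)\tag{24}$$
gradients of the Lagrangian. Both versions solve at most $NK$ subproblems. The implied constants are absolute.

**Proof.** By Lemma 1(a), $P(x_0)-\inf_XP\le\Delta+\delta/2\le3\Delta/2$. By Lemma 5, each accepted step lowers $P$ by at least $\varepsilon r/288$. So at most $432\Delta/(\varepsilon r)$ steps are accepted.

One further outer iteration ends in Step 5, and Lemma 6 applies to its output. Since $\varepsilon r\le\Delta$, the total is at most $N$.

Each outer iteration has at most $K\le1+\sqrt{2Lr/\varepsilon}$ trials, and each trial needs one new value of $G$. Substituting (4) gives (23) and (24). $\square$

**Corollary 1:** Assume A1 and A2 with $\Delta,L,\rho,D$ fixed, and let $\delta=\varepsilon^a$ with $0<a<2$. As $\varepsilon\to0$, the evaluation counts of the gradient and Hessian versions are, up to a factor of at most $(\ln m)^{1/3}$,
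$$O\big(\varepsilon^{-\max\{7/4,\ (10+a)/6\}}\big)\qquad\text{and}\qquad O\big(\varepsilon^{-\max\{3/2,\ (4+a)/3\}}\big).$$
In particular, up to the same factor, a point with $\Psi\le\varepsilon$ is found in $O(\varepsilon^{-11/6})$ and $O(\varepsilon^{-5/3})$ evaluations respectively. If $D=0$, these last two counts become $O(\varepsilon^{-7/4})$ and $O(\varepsilon^{-3/2})$, uniformly in $m$.

**Proof.** A3 holds for small $\varepsilon$. Compare the exponents in (23) and (24). For the statements on $\Psi$, take both tolerances equal to $\varepsilon/2$ and use (3). $\square$

Zhou [10] proved that, for fixed positive $\Delta,L,\rho$ and sufficiently large dimension, every deterministic gradient method needs $\Omega(\varepsilon^{-7/4})$ evaluations in the worst case to find $\|\nabla f_1\|\le\varepsilon$ for a single function satisfying A1 and A2. This is problem (1) with identical functions and $X=R^n$. So the gradient bound of Corollary 1 has the optimal order for $a\le1/2$ and fixed $m$. It is also optimal for the measure $\Psi$ when $D=0$, a case that includes smooth minimization over an arbitrary closed convex set.

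**Remark.** Theorem 1 also applies to the exact penalty function of the program $\min c_0(x)$ subject to $c_i(x)\le0$, $1\le i<m$. For $\kappa>0$ take $X=R^n$, $f_i=c_0+\kappa c_i$ and $f_m=c_0$, and suppose that A1–A3 hold. At the output put $y_i=\kappa\bar\lambda_i$ for $i<m$, and $V=\max\{0,c_1,\dots,c_{m-1}\}$. Then
$$\Big\|\nabla c_0+\sum_iy_i\nabla c_i\Big\|\le\varepsilon,\qquad\kappa\bar\lambda_mV+\sum_iy_i(V-c_i)\le\delta.$$
Whenever $\sum_iy_i\le\kappa/2$, the second inequality gives $V\le2\delta/\kappa$ and $\sum_iy_i|c_i|\le\delta$. The output is then an approximate KKT point of the program.

We now show that the restriction $a<2$ is necessary. A *deterministic gradient method* chooses each point as a function of the values and gradients of all the $f_i$ at the earlier points. It may know $n$, $m$ and the constants, and its output counts as one of its points. This class contains deterministic quasi-Newton SQP methods such as [1].

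The next theorem is a barrier of the kind found in [13], here for an unconstrained maximum of quadratics. Its proof uses a resisting oracle in the manner of [17].

**Theorem 2:** Let $\Delta,L,\varepsilon,\delta>0$, and suppose that
$$T=\left\lfloor\frac{\Delta}{60800\max\{\delta,\varepsilon^2/L\}}\right\rfloor\ge1.$$
For every deterministic gradient method there is a problem (1) with $X=R^n$, $x_0=0$, $m,n=O(T^3)$ and quadratic $f_i$, satisfying A1 and A2 with $\rho=0$ and $D=2L$, such that none of the first $T$ points of the method is an $(\varepsilon,\delta)$-KKT point.

**Proof.** We first construct a problem with Hessian norms at most $19$ and $F(0)-\inf F\le8T$, for the tolerances $\varepsilon=\delta=1/20$.

*1) Construction.* Let $n=50000T^3$ and $\kappa=15000nT$. Let $e_i$ be the coordinate vectors and $e$ their sum. Define
$$V(x)=\max\Big\{0,\ \ 8\|x\|^2-8T,\ \ \kappa\max_i(x_i-1),\ \ \kappa\max_i(-x_i)\Big\},$$
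$$g(x)=\tfrac18e^Tx-u_1^Tx-\sum_{j=2}^T(u_{j-1}^Tx)(u_j^Tx).$$
Then $F=g+V$ is a maximum of $2n+2$ quadratics.

The vectors $u_k$ are chosen while the method runs. When it presents its $k$th point $x^{(k)}$, let $\Pi_k$ be the orthogonal projector onto the span of $x^{(1)},\dots,x^{(k)}$. Its trace is at most $T$, so some index $i_k$ not used before satisfies $\|\Pi_ke_{i_k}\|^2\le T/(n-T)$. Set $u_k=(I-\Pi_k)e_{i_k}$.

Then $u_j^Tx^{(k)}=0$ for $j\ge k$. So the values and gradients at $x^{(k)}$ depend only on $u_1,\dots,u_k$, and the construction is consistent.

Let $U$ and $E$ be the matrices with columns $u_j$ and $e_{i_j}$. Then
$$\|U-E\|\le\omega:=\frac T{\sqrt{n-T}}\le\frac1{220\sqrt T}.$$
We have $\nabla^2g=-UCU^T$, where $C$ is the adjacency matrix of a path and $\|C\|\le2$. Hence $\|\nabla^2g\|\le3$, and every Hessian has norm at most $19$.

Also $-e^Tx\le nV(x)/\kappa\le V(x)$. Therefore
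$$F(x)\ge\tfrac78V(x)-\|x\|-\tfrac32\|x\|^2\ge\tfrac{11}2\|x\|^2-\|x\|-7T\ge-8T,$$
while $F(0)=0$.

*2) Location of approximate KKT points.* Suppose that one of the first $T$ points, say $x$, is a $(1/20,1/20)$-KKT point. The pieces of $V$ are convex, so (3) implies
$$\nabla g(x)^Ts+V(x+s)+\tfrac1{20}\|s\|\ge V(x)-\tfrac1{20}\qquad\text{for all }s.\tag{25}$$
Taking $s=-x$ gives $\frac78V(x)\le1+4\|x\|^2$. Since $V(x)\ge8\|x\|^2-8T$, we get $\|x\|^2\le3T$ and $V(x)\le15T$. The projection $x^c$ of $x$ onto $[0,1]^n$ therefore satisfies
$$\|x-x^c\|_1\le nV(x)/\kappa\le10^{-3}.$$

Put $a_j=x_{i_j}$ for $1\le j\le T$, and $a_0=1$, $a_{T+1}=0$. Since $\|UCU^T-ECE^T\|\le5\omega$,
$$\Big\|\nabla g(x)-\tfrac18e+\sum_{j=1}^T(a_{j-1}+a_{j+1})e_{i_j}\Big\|\le\omega(1+5\|x\|)\le\tfrac1{20}.\tag{26}$$
In particular, every entry of $\nabla g(x)$ has modulus at most $2.2$.

*3) Contradiction.* Because $u_T^Tx=0$, we have $|a_T|\le\omega\|x\|<1/2$. Let $j$ be the first index with $a_j<1/2$. Then $a_{j-1}\ge1/2$ and $a_{j+1}\ge-10^{-3}$.

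Let $z\ge0$ agree with $x^c$ outside $\{i_1,\dots,i_T\}$ and vanish on this set. Take
$$s=(x^c-x)+\tfrac12e_{i_j}-z.$$
The point $x+s$ lies in $[0,1]^n$ and has at most $T$ nonzero entries, so $V(x+s)=0$. By (26) and $\|s\|\le10^{-3}+\frac12+\|z\|_1$, the left side of (25) is at most
$$2.25\cdot10^{-3}+\frac12\Big(\frac18-\frac12+10^{-3}+\frac1{10}\Big)-\Big(\frac18-\frac1{10}\Big)\|z\|_1<-\frac1{10}.$$
The right side of (25) is at least $-1/20$. This is a contradiction.

*4) Scaling.* For general data put $\alpha=7600\max\{\delta,\varepsilon^2/L\}$ and $\sigma=\sqrt{19\alpha/L}$. Apply the construction to the correspondingly rescaled method, and replace each $f_i(x)$ by $\alpha f_i(x/\sigma)$.

The Hessians now have norm at most $L$, and $F(0)-\inf F\le8\alpha T\le\Delta$. Since $\delta\le\alpha/20$ and $\varepsilon\le\alpha/(20\sigma)$, an $(\varepsilon,\delta)$-KKT point of the new problem would give a $(1/20,1/20)$-KKT point of the old one. $\square$

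Corollary 1 and Theorem 2 together locate the threshold for acceleration. Consider problems satisfying A1 and A2 with $m$ polynomial in $1/\varepsilon$, and gap tolerance $\delta=\varepsilon^a$ with $a>0$. Deterministic gradient methods can attain a dimension-free exponent smaller than $2$ on this class if and only if $a<2$. For the standard choice $a=1$, the optimal exponent lies between $7/4$ and $11/6$, and its exact value remains open.
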